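\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}

\title{Message Complexity of Linear-Span Protocols for Coupled Optimization in Multi-Cluster Networks:\\ Cut Bounds Are Not Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how often each link of a multi-cluster network must be used to solve a strongly convex composite problem in which the agents of a cluster share a decision and all clusters share an affine constraint. Each agent privately holds a cost and a block of the coupling matrix. We consider randomized linear-span protocols, small target errors, and instances of unrestricted dimension with bounded blocks, solutions and multipliers. On every connected network, the achievable expected link loads are described by three explicit families of linear inequalities, up to a factor that is subpolynomial in the network size and the normalized parameters. Two families are two-party cut bounds. The third ties many cuts together and cannot be dropped. With $N$ clusters, each having $m$ blocks with a common norm bound, the coupling forces the average agent to exchange $\Omega(\sqrt{m\min\{m,N\}})$ times as many messages as its own block demands across its own cut. The traffic inside a cluster therefore depends on the number of other clusters. If the agents of each cluster hold equal shares of one matrix, the third family disappears and the two levels do not interfere.
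\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

In a multi-cluster network, each decision is made jointly by a group of agents. Wang and Hu \cite{wang} added an affine constraint that couples the decisions of the clusters. They gave a cluster-based dual proximal gradient (CDPG) algorithm with an $O(1/T)$ ergodic rate for the dual problem. It runs a consensus process inside each cluster and a pricing process across the network, and it uses every link in every iteration.

This model raises a question that single-level problems do not: do the two levels interfere? The natural guess is that they do not. Each cut of the network defines a two-party problem, and one may hope that a single protocol meets the two-party optimum on all cuts at once. An agent with little influence on the problem could then stay almost silent, whatever the size of the network.

We settle this question for linear-span protocols, up to a subpolynomial factor. The answer depends on who knows the coupling matrix. In \cite{wang}, each agent holds an equal share of its cluster's matrix, and the guess is correct. If each agent alone knows its contribution to the constraint, the guess fails by a polynomial factor, and we identify the missing inequalities.

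\subsection{Literature Review}

Multi-cluster problems without coupling constraints were studied in \cite{guo,shi}. Lower bounds on communication rounds \cite{arjevani,scaman} split a chain-shaped function \cite{nesterov} between two parties. Round complexities under coupled constraints were obtained in \cite{yarm1}, and mixtures of several types of affine constraints were treated in \cite{yarm2,obz}. These results count network-wide rounds and do not say how rarely an individual link can be used.

Total communication is reduced by token methods \cite{hendrikx} and by randomized local coordination \cite{lin}. Two works on heterogeneous links are closer to ours. Zhang and Jaillet \cite{zhang} update dual blocks deterministically at different rates. Tyurin \cite{tyurin} characterizes the time complexity of nonconvex stochastic optimization under bandwidth limits by minimum cuts, without coupling constraints.

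On a star, counting messages resembles counting oracle calls for a finite sum. Randomized methods for finite-sum minimization and saddle-point problems appear in \cite{spdc,palaniappan,alacaoglu}, and lower bounds in \cite{woodworth,han}. They concern the total number of calls, with no network and no two-level structure.

The contributions of this work are as follows. All of them refer to the model and assumptions of Section \ref{s3}.
\begin{itemize}
\item We prove a lower bound that involves many cuts simultaneously (Theorem \ref{lower}). The usual chain is replaced by a tree whose branches are all the possible orders in which groups of agents may have to speak. No short schedule serves most of these orders. The dimension of this instance is exponential in its depth.
\item We prove that this bound and the two-party bounds are the only obstructions, up to a subpolynomial factor (Theorem \ref{upper}). The network, the cluster sizes and the parameters of the agents may all be heterogeneous. The least total communication cost is thus given, up to the same factor, by a linear program.
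\item We evaluate the result in two cases (Section \ref{s5}). For the problem of \cite{wang}, cut bounds suffice. For $N$ clusters with $m$ private blocks each and suitable links, the optimal number of messages is, up to the same factor,
\[
Nm\big(\alpha+a\sqrt{m\min\{m,N\}}\big),
\]
whereas the optima of the individual agents' links add up to about $Nm(\alpha+a)$. Here $\alpha$ and $a$ measure one agent's cost and block.
\end{itemize}

The protocol combines known ideas: proximal point iterations \cite{rockafellar}, control variates \cite{svrg}, corrected surrogate problems \cite{dane}, recursive sparsification \cite{spielman}, leave-one-out stability \cite{bousquet}, and tree routing \cite{racke}. Our two-party bounds adapt the construction of \cite{arjevani}.

Section \ref{s2} collects two known tools and Section \ref{s3} defines the problem. Section \ref{s4} gives the inequalities, the protocol and the main theorems. Section \ref{s5} applies them and Section \ref{s6} concludes. The proofs are in the Appendix.

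\section{Preliminaries}\label{s2}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\psi^\diamond$ for the Fenchel conjugate, and $\mathrm{prox}^s_\psi[y]=\arg\min_u\{\psi(u)+\|u-y\|^2/(2s)\}$. For numbers $a_v$ indexed by agents, $a(U)=\sum_{v\in U}a_v$. For numbers $c_e$ indexed by links, $c(\partial S)$ is their sum over the links with exactly one end in $S$. The letter $C$ denotes absolute constants.

\subsection{Strongly Monotone Inclusions}

\begin{Lemma}[see \cite{bauschke}]\label{res}
A maximal monotone operator $\mathcal M$ that is $r$-strongly monotone, $r>0$, has a unique zero $w^\circ$. If $y\in\mathcal M(w)$, then $r\|w-w^\circ\|^2\le\langle y,w-w^\circ\rangle$. In particular, $\|w-w^\circ\|\le\|y\|/r$.
\end{Lemma}
In this situation we say that $w$ has \emph{residual} $y$.

\subsection{Tree Routing}

\begin{Lemma}[\cite{racke}; see also {\cite[Sec. 15.2]{ws}}]\label{tree}
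Consider a connected graph with at most $n$ vertices and positive capacities $c_e$. There is a random tree $T$ on its vertex set, with each tree edge $t$ mapped to a path of the graph between its ends, such that every link $e$ satisfies
\[
\E\sum_{t:\,e\in\mathrm{path}(t)}c(\partial S_t)\le C\ln(2n)\,c_e .
\]
Here $S_t$ is either component of $T-t$.
\end{Lemma}

\section{Problem Formulation}\label{s3}

\subsection{Network Model}

The network is a connected undirected graph with $n$ agents and link set $E$. The agents are partitioned into clusters $V_1,\dots,V_N$, and $i(v)$ is the cluster of agent $v$. One agent $h_i\in V_i$ is called the \emph{head}, and the others are \emph{followers}. Heads have no special links.

\subsection{The Optimization Problem}

Cluster $i$ decides $x_i\in\R^M$. Agent $v$ holds functions $f_v,g_v$ and a block $A_v\in\R^{B\times M}$. The vector $b\in\R^B$ is public. The problem is
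\[
\mathrm{(P1)}\qquad \min_{x}\ \sum_v\big(f_v(x_{i(v)})+g_v(x_{i(v)})\big)\quad\text{subject to}\quad\sum_vA_vx_{i(v)}\le b .
\]
The problem of \cite{wang} is the case in which the blocks of each cluster are equal.

\begin{Assumption}\label{a1}
The functions $f_v,g_v$ are proper, closed and convex, and $f_v$ is $\sigma_v$-strongly convex with $\sigma_v>0$.
\end{Assumption}
Put $F_v=f_v+g_v-\frac{\sigma_v}{2}\|\cdot\|^2$ and $\bar\sigma_i=\sum_{v\in V_i}\sigma_v$.

\begin{Assumption}\label{a2}
There are a feasible $x^*$, subgradients $s_v\in\partial F_v(x^*_{i(v)})$ and a multiplier $\phi^*\ge0$ that satisfy complementary slackness and
\[
\bar\sigma_ix_i^*+\sum_{v\in V_i}(s_v+A_v^\top\phi^*)=0\qquad\text{for all } i.
\]
For public numbers $\bar a_v\ge0$ and $R,G_v,\Delta>0$,
\[
\|A_v\|\le\bar a_v,\qquad\|\phi^*\|\le R,\qquad\sum_{v\text{ follower}}\frac{\|s_v\|^2}{G_v^2}\le1,\qquad\sum_i\bar\sigma_i\|x_i^*\|^2\le\Delta .
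\]
\end{Assumption}
The followers' subgradients are the multipliers of consensus, and stationarity determines those of the heads. An instance satisfying both assumptions, in any dimensions $M$ and $B$, is \emph{admissible}.

Given a target error $\epsilon$, define
\[
a_v=\frac{\bar a_vR}{\sqrt{\bar\sigma_{i(v)}\epsilon}},\qquad \alpha_v=\frac{G_v}{\sqrt{\bar\sigma_{i(v)}\epsilon}},\qquad P_i=a(V_i),\qquad D=\sqrt{\Delta/\epsilon},
\]
with $\alpha_v=0$ for heads.

\begin{Assumption}\label{a3}
We have $\alpha_v\ge32$ for all followers, $P_i\ge32$ for all clusters, and $D\ge3$.
\end{Assumption}
This holds for all small $\epsilon$, provided that every cluster takes part in the constraint.

\subsection{Protocols and Budgets}

There are $N+1$ types of vectors: prices in $\R^B$, and decision vectors of type $i$ in $\R^M$ for $1\le i\le N$. Each agent holds a subspace of each type. Initially its price subspace is spanned by $b$ and the others are zero. A \emph{run} is a finite sequence of steps, each adding one vector to a subspace:
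\begin{itemize}
\item An agent $v$ computes $\mathrm{prox}^s_{F_v}[x]$, $A_vx$, $A_v^\top\phi$ or $\max\{\phi,0\}$. Here $s>0$ is arbitrary, $x$ is a vector of type $i(v)$ that it holds, and $\phi$ is a price that it holds. The results have type $i(v)$ or are prices, as appropriate.
\item An agent sends a vector that it holds to a neighbor. This is one \emph{message}.
\end{itemize}
Finally, $h_i$ outputs a vector $\hat x_i$ of type $i$. A \emph{linear-span protocol} chooses the run, possibly at random. It is \emph{accurate} if $\E\sum_i\bar\sigma_i\|\hat x_i-x_i^*\|^2\le\epsilon$ on every admissible instance.

The \emph{traffic} of a run is $\tau=(\tau^0,\dots,\tau^N)$. Here $\tau^0_e$ counts all messages on link $e$, and $\tau_e^i$ counts those of type $i\ge1$. A \emph{budget} is a tuple $c=(c^0,\dots,c^N)$ of vectors in $\R_+^E$ with $\sum_{i\ge1}c^i\le c^0$. It is \emph{achievable} if some accurate protocol has $\E\tau\le c$ on every admissible instance. Setting $c^i_e=0$ outside cluster $i$ keeps its decision vectors inside the cluster.

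From now on we use the variables $\sqrt{\bar\sigma_i/\epsilon}\,x_i$, divide the objective by $\epsilon$, and multiply the constraint by $R/\epsilon$. Thus $\bar\sigma_i=R=\epsilon=1$, $\|A_v\|\le a_v$, $G_v=\alpha_v$ and $\|x^*\|\le D$.

\section{Main Result}\label{s4}

\subsection{Budget Inequalities}

The first two families concern one cut at a time. For every set $S$ of agents,
\begin{align}
c^0(\partial S)&\ge\min\Big\{\sum_{i:\,h_i\in S}P_i^2,\ \sum_{i:\,h_i\notin S}P_i^2\Big\}^{1/2},\tag{A}\\
c^i(\partial S)&\ge\Big(\sum_{v\in S\cap V_i}\alpha_v^2\Big)^{1/2}\qquad\text{whenever } i\ge1,\ h_i\notin S.\tag{B}
\end{align}

A \emph{packing} is a nonempty family of pairs $(i_g,S_g)$ with $h_{i_g}\notin S_g$, such that the sets $U_g=S_g\cap V_{i_g}$ are pairwise disjoint and $a(U_g)>0$. The pairs may belong to different clusters. Put $\pi_g=a(U_g)^2/\sum_{g'}a(U_{g'})^2$. The third family requires that, for every packing,
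\begin{align}
\sum_g\pi_g\,c^{i_g}(\partial S_g)\ge\min\Big\{\Big(\sum_ga(U_g)^2\Big)^{1/2},\ \min_gP_{i_g}\Big\}.\tag{C}
\end{align}
A packing with one pair gives the cut bound $c^i(\partial S)\ge a(S\cap V_i)$. With many pairs, the left side of (C) is an average while the right side accumulates.

We first build a protocol for any budget that satisfies (A)--(C), and then show that these inequalities are necessary.

\subsection{Primal-Dual System}

Give each follower a variable $\nu_v\in\R^M$, and let $w=(x,\nu,\phi)$. Define the skew-symmetric operator $K$ by
\[
(Kw)_{x_i}=\sum_{v\in V_i}(\alpha_v\nu_v+A_v^\top\phi),\qquad (Kw)_{\nu_v}=-\alpha_vx_{i(v)},\qquad (Kw)_\phi=-\sum_vA_vx_{i(v)}.
\]
Let
\[
\psi(w)=\sum_iF_{h_i}(x_i)+\sum_{v\text{ follower}}F_v^\diamond(\alpha_v\nu_v)+\langle b,\phi\rangle
\]
on the set where $\|x_i\|\le2D$, $\|\nu_v\|\le2$, $\|\phi\|\le2$ and $\phi\ge0$, and let $\psi=+\infty$ elsewhere. Consider
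\begin{equation}\label{sys}
0\in\partial\psi(w)+rw+Kw .
\end{equation}
Take $r=1$ and $\nu_v^*=s_v/\alpha_v$. The point $(x^*,\nu^*,\phi^*)$ has residual $(0,\nu^*,\phi^*)$, of squared norm at most $2$. Lemma \ref{res} and the inequality $\langle y,z\rangle-\|z\|^2\le\|y\|^2/4$ show that the solution $w^\circ$ satisfies
\begin{equation}\label{bias}
\|x^\circ-x^*\|^2\le1/2 .
\end{equation}
It therefore suffices to solve \eqref{sys} with root-mean-square error $1/4$.

The protocol generates further inclusions of the form \eqref{sys}, which we call \emph{systems of modulus $r$}. In them, the separate terms of $\psi$ are rescaled or changed by linear functions, and $\alpha_v$ and $A_v$ are multiplied by nonnegative numbers. The corresponding multiples $\hat\alpha_v,\hat a_v$ of $\alpha_v,a_v$ are the \emph{weights}. Variables may also be deleted, in which case the weights attached to them are zero.

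\subsection{Distributed Algorithm Development}

We use three updates. Each turns an estimate $\tilde w$ of the solution of a system into a new estimate $w^+$ by solving other systems. Below, $\rho$ is an integer and a \emph{coin} equals $1$ with probability $1/\rho$ and $0$ otherwise.

\emph{1) Proximal update.} Let $w^+$ solve $0\in\partial\psi(w)+\rho rw+Kw-(\rho-1)r\tilde w$.

\emph{2) Substitution update.} Given a reweighting $K'$ of $K$, let $w^+$ solve $0\in\partial\psi(w)+rw+K'w+(K-K')\tilde w$.

\emph{3) Group update.} Suppose that $w=(u,z_1,\dots,z_q)$ and that different groups $z_g$ do not interact. The system then reads
\[
0\in\mathcal M_0(u)+\sum_gH_g^\top z_g,\qquad 0\in\mathcal M_g(z_g)-H_gu,
\]
with $r$-strongly monotone operators $\mathcal M_0,\dots,\mathcal M_q$. Let $Z_g(u)=\mathcal M_g^{-1}(H_gu)$. Draw independent coins $\xi_g$ and let $\hat u$ be the $u$-part of the solution of
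\begin{equation}\label{thin}
\begin{aligned}
0&\in\mathcal M_0(u)+\sum_g(1-\rho\xi_g)H_g^\top\tilde z_g+\sum_{g:\,\xi_g=1}\sqrt\rho\,H_g^\top z_g',\\
0&\in\sqrt\rho\,\mathcal M_g(z'_g/\sqrt\rho)-\sqrt\rho\,H_gu\qquad(\xi_g=1).
\end{aligned}
\end{equation}
This is a system of modulus $r$. Each $H_g$ has been multiplied by $\sqrt\rho\,\xi_g$, and the weights inside a surviving group are unchanged. Set $w^+=(\hat u,Z_1(\hat u),\dots,Z_q(\hat u))$. The vectors $Z_g(\hat u)$ solve a second system, in which $u$ is deleted.

Let $\Lambda=\Lambda_0+n+D+\sum_v(a_v+\alpha_v)$, where $\Lambda_0$ is a large absolute constant. Put
\[
\rho=\big\lceil e^{\sqrt{\ln\Lambda\ln\ln\Lambda}}\big\rceil,\qquad \ell=\lceil\ln^2\Lambda\rceil,\qquad r_j=\rho^j,\qquad\Gamma=(64\rho\,8^J)^{1/2},\qquad\eta_j=8^j/\Gamma^2,
\]
where $J$ is the least integer with $(\rho/8)^J\ge256\rho^3\Lambda^4$. Then $J=O(\sqrt{\ln\Lambda/\ln\ln\Lambda})$, and $\rho\eta_j\le1/64$ for $j\le J$.

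Fix a budget satisfying (A)--(C). By (B), $V_i$ lies in one component of the support of $c^i$. By (A), the heads lie in one component of the support of $c^0$. Apply Lemma \ref{tree} to these components to obtain trees $T_1,\dots,T_N$ and $T_0$. Root $T_i$ at $h_i$ for $i\ge1$. Root $T_0$ at a weighted centroid, so that the heads below any edge carry at most half of $\sum_iP_i^2$. The root of $T_0$ stores $\phi$, the head $h_i$ stores $x_i$, and follower $v$ stores $\nu_v$.

For an edge $t$ of $T_i$, $i\ge0$, let $S_t$ be the set of agents below it and put $\kappa_t=\Gamma c^i(\partial S_t)$. In $T_0$, also hang a leaf representing cluster $i$ from $h_i$, by a virtual edge with $\kappa_t=\Gamma P_i$. For $t\in T_0$, let $I_t$ be the set of clusters below $t$. For $t\in T_i$ with $i\ge1$, let $U_t=S_t\cap V_i$.

At stage $j$, an edge is \emph{slow} if $\kappa_t\le r_j$, and \emph{top} if it is slow with no slow edge above it. Cluster $i$ is \emph{weak} if $\Gamma P_i\le r_j$, and \emph{strong} otherwise. By (A) and the choice of root, the clusters below slow edges of $T_0$ are exactly the weak ones. Let $\mathcal G_j$ consist of the sets $U_t$ for the top edges in the trees of the strong clusters.

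\begin{algorithm}[h]
\caption{Stage $j$, applied to a system of modulus $r_j$}\label{alg}
\begin{algorithmic}[1]
\State If $j=J$, start from $0$, make $\ell$ substitution updates with $K'=0$, and return.
\State Otherwise run Loop 1 below. Each loop starts from $0$ and passes every system that it needs solved to the next loop.
\State \textbf{Loop 1 (weak clusters).} Make $\ell$ group updates. Each top edge $t$ of $T_0$ defines one group, formed by all variables of the clusters in $I_t$.
\State \textbf{Loop 2 (blocks of strong clusters).} Make $\ell$ substitution updates. To form $K'$, draw independent coins $\xi_U$, $U\in\mathcal G_j$, and multiply $A_v$ by $\rho\xi_U$ for $v\in U$.
\State \textbf{Loop 3 (costs).} Make $\ell$ group updates. Each top edge $t$ of $T_1,\dots,T_N$ defines the group $(\nu_v)_{v\in U_t}$.
\State \textbf{Loop 4.} Make $\rho\ell$ proximal updates, passing their systems to stage $j+1$.
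\end{algorithmic}
\end{algorithm}

The protocol runs stage $0$ on \eqref{sys} and outputs the $x$-part of the result. Every update uses fresh coins, conditioned as in Lemma \ref{weights} below. The schedule depends only on the network, the budget, the public parameters and shared random bits.

\begin{Remark}\label{local}
Systems with $K=0$ are solved by permitted local steps. Indeed, suppose that the domain of a closed convex function $\chi$ meets the interior of a ball centered at $0$. Introducing a multiplier for the ball shows that the proximal mapping of $\chi$ restricted to the ball equals $\mathrm{prox}^{\vartheta s}_\chi[\vartheta y]$ for some $\vartheta\in(0,1]$. Moreau's decomposition reduces the proximal mapping of $F_v^\diamond$ to that of $F_v$.
\end{Remark}

\subsection{Convergence Analysis}

\begin{Lemma}\label{group}
If $\rho\|H_g\|^2\le r^2/64$ for every $g$, then a group update with independent coins and exact solves satisfies $\E\|w^+-w^\circ\|^2\le\frac1{16}\|\tilde w-w^\circ\|^2$.
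\end{Lemma}
The proof is in Appendix \ref{pgroup}. The hypothesis concerns each group separately. Loop 2 will instead need a bound on a sum over groups, and this is where (C) enters.

Define $W_t=\sum_{i\in I_t}\hat a(V_i)^2$ for $t\in T_0$, and $W_t=\sum_{v\in U_t}\hat\alpha_v^2$ for the edges of the other trees.

\begin{Lemma}\label{weights}
The coins of each update can be conditioned on an event of probability at least $1/2$, defined through the weights alone, so that every system entering stage $j$ satisfies
\begin{align}
W_t&\le\eta_j\max\{\kappa_t,r_j\}^2&&\text{for all tree edges }t,\label{i1}\\
\sum_{U\in\mathcal G_{j'}}\hat a(U)^2&\le\eta_jr_{j'}^2&&\text{for }j\le j'<J.\label{i2}
\end{align}
Every system entering stage $J$ satisfies $\|K\|\le r_J/2$.
\end{Lemma}
The proof is in Appendix \ref{pweights}.

\begin{Theorem}\label{upper}
Let Assumptions \ref{a1}--\ref{a3} hold. There is a factor $\Xi=\exp\big(O(\sqrt{\ln\Lambda\ln\ln\Lambda})\big)=\Lambda^{o(1)}$, independent of $M$, $B$ and $c$, such that $\Xi c$ is achievable whenever the budget $c$ satisfies (A)--(C).
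\end{Theorem}
The proof is in Appendix \ref{pupper}.

\subsection{Matching Lower Bound}

Let $\pi$ be a probability distribution on a finite alphabet. For a word $\omega=g_1\cdots g_j$, put $\pi_\omega=\pi_{g_1}\cdots\pi_{g_j}$. Given finite sets $\mathcal T_g$ of positive integers, call $\omega$ \emph{served} if there are $t_1<\dots<t_j$ with $t_l\in\mathcal T_{g_l}$ for all $l$.

\begin{Lemma}\label{words}
The sum of $\pi_\omega$ over all nonempty served words is at most $1+2\sum_g\pi_g|\mathcal T_g|$.
\end{Lemma}

\begin{Lemma}\label{hard}
Let $L(c)\ge d$ be one of the inequalities (A)--(C), with $d\ge32$, and let $0<\theta\le1$. There is an instance with $\|A_v\|\le a_v$ and
\[
\|\phi^*\|^2\le\theta,\qquad\sum_{v\text{ follower}}\|s_v\|^2/\alpha_v^2\le\theta,\qquad\|x^*\|^2\le8\theta,
\]
on which every run satisfies $\|\hat x-x^*\|^2\ge\theta\,(2-80L(\tau)/d)$.
\end{Lemma}
The proofs are in Appendices \ref{pwords} and \ref{phard}.

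For link prices $p\in\R_+^E$, let $\mathrm{OPT}(p)$ be the infimum, over accurate protocols, of the worst-case value of $\E\langle p,\tau^0\rangle$. Let $\mathrm{LP}(p)$ be the minimum of $\langle p,c^0\rangle$ over the budgets that satisfy (A)--(C).

\begin{Theorem}\label{lower}
Let Assumptions \ref{a1}--\ref{a3} hold. If $c$ is achievable by a linear-span protocol, then $80c$ satisfies (A)--(C). Moreover, for all $p\in\R^E_+$,
\[
\mathrm{LP}(p)/80\le\mathrm{OPT}(p)\le\Xi\,\mathrm{LP}(p).
\]
\end{Theorem}
The proof is in Appendix \ref{plower}.

\begin{Remark}
The lower bound tracks only which coordinates are nonzero. It therefore holds even if the schedule is chosen with full knowledge of the instance, and even if a message carries many vectors of its type. The hard instances have $f_v=\frac{\sigma_v}2\|\cdot\|^2$ and $g_v=F_v$, so the operations $\nabla f_v^\diamond$ and $\mathrm{prox}_{g_v}$ used by CDPG are covered as well.
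\end{Remark}

\section{Applications}\label{s5}

Assumptions \ref{a1}--\ref{a3} remain in force. Both corollaries are proved in Appendix \ref{pcor}.

\subsection{Equally Shared Coupling Matrices}

\begin{Corollary}\label{shared}
Let $a_v=P_i/|V_i|$ for $v\in V_i$, and admit only instances in which the blocks of each cluster are equal, as in \cite{wang}. Then Theorems \ref{upper} and \ref{lower} hold with (C) deleted.
\end{Corollary}
In this case the decision traffic required by a cluster depends, up to the factor $\Xi$, on neither the coupling nor the other clusters. Likewise, requirement (A) does not depend on the followers' costs.

\subsection{Private Coupling Blocks}

Suppose that every cluster has $m\ge1$ followers, each with $a_v=a$ and $\alpha_v=\alpha$, and that $a_v=0$ for heads. In the \emph{two-level star}, each follower is linked to its head and the other heads are linked to $h_1$.

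\begin{Corollary}\label{private}
Put $Q=Nm\big(\alpha+a\sqrt{m\min\{m,N\}}\big)$.
\begin{enumerate}
\item On the two-level star, for any one follower, some accurate protocol uses that follower's link at most $\Xi(\alpha+a)$ times in expectation.
\item On any network with these agents, every accurate protocol sends at least $Q/320$ messages in expectation on some admissible instance.
\item On any network containing the two-level star, $2\Xi Q$ expected messages suffice.
\end{enumerate}
\end{Corollary}

For example, take $\alpha=a=32$ and $N=m$. Any one follower can be limited to $m^{o(1)}$ messages, yet the average follower needs $\Omega(m)$. In general, the coupling costs a follower about $a\sqrt m$ messages when its cluster is alone, and about $am$ once there are $m$ clusters.

For comparison, the instances for (A) and (B) gain at most one coordinate per round of communication. For $N\ge2$, a method that uses every link in every round thus sends $\Omega(\alpha\sqrt m+am\sqrt N)$ messages per link. Up to $\Xi$, Algorithm \ref{alg} saves a factor $\sqrt m$ on the first term and $\sqrt{\max\{m,N\}}$ on the second.

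\section{Conclusion}\label{s6}

We characterized, up to a subpolynomial factor, the expected link loads with which linear-span protocols can solve coupled multi-cluster problems. Two-party cuts give the answer when each cluster shares its coupling matrix. Private blocks create one further obstruction, the packing inequality (C). We have not determined whether $\Xi$ can be made polylogarithmic, or whether (C) remains necessary in polynomial dimension or outside the linear-span model.

\appendix

\subsection{Proof of Lemma \ref{group}}\label{pgroup}

Put $\beta=1/64$, $e_g=\tilde z_g-z_g^\circ$ and $y_g=Z_g(\hat u)-z_g^\circ$. In \eqref{thin}, the point with $u=u^\circ$ and $z'_g=\sqrt\rho\,z_g^\circ$ has residual $\sum_g(1-\rho\xi_g)H_g^\top e_g$ in the first line and $0$ in the others. The summands are independent and centered, so the mean square of the residual is at most $\beta r^2\|e\|^2$. The solution of \eqref{thin} has $z_g'=\sqrt\rho\,Z_g(\hat u)$. Lemma \ref{res} gives
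\begin{equation}\label{sampled}
\E\|\hat u-u^\circ\|^2+\sum_g\E\big[\rho\xi_g\|y_g\|^2\big]\le\beta\|e\|^2 .
\end{equation}

It remains to control the groups that were not sampled. Fix $g$ and all the other coins. Let $u^1,y_g^1$ and $u^0,y_g^0$ be the values of $\hat u,y_g$ for $\xi_g=1$ and $\xi_g=0$. Removing group $g$ from the solution for $\xi_g=1$ gives a point with residual $-\rho H_g^\top(y_g^1-e_g)$ in the system for $\xi_g=0$. Hence
\[
\|u^1-u^0\|\le\rho\|H_g\|\,\|y_g^1-e_g\|/r .
\]
The map $Z_g$ is $(\|H_g\|/r)$-Lipschitz, so $\|y_g^1-y_g^0\|\le\beta\|y_g^1-e_g\|$. For either value of $\xi_g$, it follows that
\[
\|y_g\|^2\le\big((1+\beta)\|y^1_g\|+\beta\|e_g\|\big)^2\le3\|y_g^1\|^2+2\beta^2\|e_g\|^2 .
\]
By independence, $\E\|y_g^1\|^2=\E[\rho\xi_g\|y_g\|^2]$. Summing over $g$ and using \eqref{sampled} gives $\E\|w^+-w^\circ\|^2\le(3\beta+2\beta^2)\|e\|^2\le\|e\|^2/16$. \qed

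\subsection{Proof of Lemma \ref{weights}}\label{pweights}

\emph{Stage $0$.} Here $\eta_0=\Gamma^{-2}$. Inequality \eqref{i1} follows from (B), from (A) and the choice of the root of $T_0$, and from the definition of the virtual edges. For \eqref{i2}, take the top edges that define the sets $U\in\mathcal G_{j'}$ with $a(U)>0$. If there are any, they give a packing. The left side of (C) for this packing is at most $r_{j'}/\Gamma$, while all its clusters have $P_i>r_{j'}/\Gamma$. Thus (C) forces $\sum_Ua(U)^2\le r_{j'}^2/\Gamma^2$.

\emph{Induction.} Suppose that \eqref{i1} and \eqref{i2} hold at stage $j$, and write $\eta=\eta_j$, $r=r_j$. The second system of a group update only sets weights to zero, which is harmless. Apart from this, Loop 1 changes $\hat a_v$ only in weak clusters, Loop 2 changes $\hat a_v$ only in strong clusters, and Loop 3 changes only $\hat\alpha_v$.

If $Y$ is a sum of independent variables with values in $[0,\mu]$, then $\E e^{Y/\mu}\le e^{2\E Y/\mu}$, and therefore
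\begin{equation}\label{chernoff}
\Pr(Y>2\E Y+\rho\mu)\le e^{-\rho}.
\end{equation}
Consider Loop 1 and an edge $t\in T_0$. The new value of $W_t$ has the old value as its mean. It is a nonnegative constant plus a sum of independent terms, one per group. By \eqref{i1} for the top edges, each term lies in $[0,\rho\eta r^2]$. By \eqref{chernoff}, except with probability $e^{-\rho}$,
\begin{equation}\label{after}
W_t^{\rm new}\le2W_t+\eta\rho^2r^2\le3\eta\max\{\kappa_t,r_{j+1}\}^2 .
\end{equation}
The same argument applies to Loop 3 and the edges of $T_1,\dots,T_N$. There are at most $3n^2$ tree edges, and $3n^2e^{-\rho}\le1/2$. In each of these loops we condition on \eqref{after} for all the edges concerned.

In Loop 2, let $\mathcal P$ be any family of disjoint sets of agents. By independence and \eqref{i2},
\[
\E\sum_{X\in\mathcal P}\big(\hat a^{\rm new}(X)-\hat a(X)\big)^2\le\rho\sum_{X\in\mathcal P}\sum_{U\in\mathcal G_j}\hat a(U\cap X)^2\le\rho\sum_{U\in\mathcal G_j}\hat a(U)^2\le\rho\eta r^2 .
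\]
The sum on the left exceeds $\eta r_{j+1}^2$ with probability at most $1/\rho$. We condition on this happening neither for $\{V_1,\dots,V_N\}$ nor for any $\mathcal G_{j'}$ with $j<j'<J$. This event has probability at least $1-J/\rho\ge1/2$.

By the triangle inequality, the left side of \eqref{i2} is now at most $4\eta r_{j'}^2$ for $j'>j$. Also $W_t\le(\sqrt3+1)^2\eta\max\{\kappa_t,r_{j+1}\}^2$ for $t\in T_0$. Both constants are below $8$, which completes the induction.

\emph{Stage $J$.} Loop 3 multiplies $\alpha_v$ by at most $\sqrt\rho$ per stage, and Loop 1 does the same to $a_v$. Loop 2 acts on cluster $i$ only while $\rho^j<\Gamma P_i$, so its total factor is at most $\rho\Gamma P_i$. By the choice of $J$,
\[
\|K\|\le\sum_v(\hat\alpha_v+\hat a_v)\le\rho^{J/2}\rho\Gamma\Lambda^2\le\rho^J/2 .
\]
This proves the lemma. \qed

\subsection{Proof of Theorem \ref{upper}}\label{pupper}

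\emph{1) Exact updates contract.} By Lemma \ref{res}, a proximal update multiplies the distance to $w^\circ$ by at most $1-1/\rho$, and a substitution update satisfies
\[
\|w^+-w^\circ\|\le\|(K-K')(\tilde w-w^\circ)\|/r .
\]
At stage $J$ this halves the distance. In Loop 2, for any fixed $w$, independent coins give
\[
\E\|(K-K')w\|^2\le\rho\sum_{U\in\mathcal G_j}\hat a(U)^2\|w\|^2\le\rho\eta_jr_j^2\|w\|^2\le r_j^2\|w\|^2/64 .
\]
In Loops 1 and 3, the group of a top edge $t$ has $\|H_g\|^2\le W_t\le\eta_jr_j^2$, so Lemma \ref{group} applies. The weights used in these bounds are not increased by the earlier loops of the same stage. Conditioning the coins at most doubles a mean square. Hence every exact update in Loops 1--3 at least halves the root-mean-square error.

\emph{2) Inexact solves.} A stage enlarges the domain of $\psi$ by a factor of at most $\rho$, and $\rho^J=\Lambda^{O(1)}$. Thus every system has a solution of norm $\Lambda^{O(1)}$.

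Suppose that a loop has its systems solved with root-mean-square error at most $\delta$, conditionally on the past. This perturbs a proximal or substitution update by at most $\delta$. It perturbs a group update by at most $(2+\sqrt n)\delta$, since $(Z_1,\dots,Z_q)$ is $\sqrt n$-Lipschitz. By Minkowski's inequality, the loop returns with error at most $\Lambda^{O(1)}(2^{-\ell}+\delta)$.

There are $4J+1$ nested loops, and the innermost has $\delta=0$ by Remark \ref{local}. The final error is at most $2^{-\ell}\Lambda^{O(J)}$. This is at most $1/4$, because $J\ln\Lambda=o(\ell)$ and $\Lambda\ge\Lambda_0$. By \eqref{bias}, the protocol is accurate.

\emph{3) Messages on the trees.} Setting up the systems of one update requires the vector $(K-K')\tilde w$, or the vectors $\sum_g(1-\rho\xi_g)H_g^\top\tilde z_g$ and $H_g\hat u$, or no communication at all. These vectors are computed by broadcasting the price down $T_0$, broadcasting the price and $x_i$ down $T_i$, and summing the answers on the way back.

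Call an edge $t$ of $T_i$, $i\ge1$, \emph{live} if some $v\in U_t$ has $\hat\alpha_v>0$ or $\hat a_v>0$. Call $t\in T_0$ live if $W_t>0$. An update sends $O(1)$ messages along each live edge and none along the others. Virtual edges cost nothing. A weight that is zero stays zero in all deeper systems.

The recursion has a fixed shape, and a system entering one stage produces $4\rho\ell^4$ systems for the next. Fix an edge $t$ and a position in the recursion, and follow the path that leads to this position. Consider a stage on the path at which $t$ is slow, so that $t$ equals or lies below a top edge. After conditioning, each coin equals $1$ with probability at most $2/\rho$. Given the past, each of the following events therefore has probability at least $1-2/\rho$:
\begin{itemize}
\item If $t\in T_0$, Loop 1 sets $W_t$ to zero.
\item If $t\in T_i$ with $i\ge1$, all $\hat\alpha_v$ with $v\in U_t$ are zero after Loop 3.
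\item If $t\in T_i$ with $i\ge1$, all $\hat a_v$ with $v\in U_t$ are zero after Loop 2. Loop 1 achieves this if cluster $i$ is weak, and Loop 2 if it is strong.
\end{itemize}
If the path takes the second system of the relevant group update, these weights are zero with certainty.

Let $j_t$ be the least integer $j\ge0$ with $\kappa_t\le\rho^j$. Then $t$ is live in a given system entering stage $j$ with probability at most $2(2/\rho)^{\max\{0,j-j_t\}}$. An edge that is ever live has $\kappa_t\ge1$, by (A), (B) and Assumption \ref{a3}. Hence $\rho^{j_t}\le\rho\kappa_t$, and the expected number of messages along $t$ is at most
\[
C\sum_{j=0}^J(4\rho\ell^4)^{j+1}(2/\rho)^{\max\{0,j-j_t\}}\le C(8\ell^4)^{J+1}\rho^2\kappa_t .
\]

\emph{4) Messages on the links.} Route each tree edge along its path. Recall that $\kappa_t=\Gamma c^i(\partial S_t)$. By Lemma \ref{tree}, $T_i$ puts an expected load of at most
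\[
C\ln(2n)(8\ell^4)^{J+1}\rho^2\,\Gamma\,c_e^i
\]
on link $e$. The factor in front of $c_e^i$ is $\exp(O(\sqrt{\ln\Lambda\ln\ln\Lambda}))$. Vectors of type $i\ge1$ travel only on $T_i$, and $\sum_{i\ge0}c^i\le2c^0$. The theorem follows. \qed

\subsection{Proof of Lemma \ref{words}}\label{pwords}

Add to every $\mathcal T_g$ a common time $t_\infty$ that exceeds all the others, and call the result $\mathcal T_g'$. For $t<t_\infty$, let $\mathrm{next}_g(t)$ be the least element of $\mathcal T'_g$ above $t$. Draw independent letters $g_1,g_2,\dots$ from $\pi$. Put $t_0=0$ and $t_j=\mathrm{next}_{g_j}(t_{j-1})$, and stop at the first index $\zeta$ with $t_\zeta=t_\infty$. Choosing the earliest time at each step is optimal, so $g_1\cdots g_j$ is served exactly when $j<\zeta$. The sum in the lemma is thus $\E\zeta-1$.

Let $\Phi(t)=\sum_g\pi_g|\mathcal T'_g\cap(t,\infty)|$. One step from $t$ decreases $\Phi$ in expectation by at least
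\[
\sum_{g,g'}\pi_g\pi_{g'}\,\mathbf 1[\mathrm{next}_{g'}(t)\le\mathrm{next}_g(t)]\ge\tfrac12,
\]
by symmetry in $g$ and $g'$. Since $\Phi\ge0$ and $\zeta$ is bounded, $\E\zeta\le2\Phi(0)=2+2\sum_g\pi_g|\mathcal T_g|$. \qed

\subsection{Proof of Lemma \ref{hard}}\label{phard}

Put $k=\lfloor d/8\rfloor$ and $\gamma^2=4\theta/k$. Then $k\ge4$, $k\ge d/10$ and
\begin{equation}\label{size}
16\gamma^2k^3/d^2\le\theta .
\end{equation}
In each case we show that $\|x^*\|^2\le2k\gamma^2=8\theta$ and
\begin{equation}\label{goal}
\|\hat x-x^*\|^2\ge\gamma^2\big(k-2-2L(\tau)\big),
\end{equation}
which implies the stated error bound. Functions, matrix entries and multipliers that are not specified are zero. Every nonzero $F_v$ is the indicator of an affine set, so its proximal mapping is a projection. A coordinate \emph{appears} at the first step after which some agent holds a vector that is nonzero in it.

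\emph{1) Inequality (C).} Use the pairs $g$ of the packing as letters. The constraint has one row for each word $\omega$ of length $0,\dots,k-1$. For each word $\omega g$ of length $1,\dots,k$, cluster $i_g$ has two coordinates $x_{\omega g}$ and $x'_{\omega g}$, and the function of its head imposes $x_{\omega g}=x'_{\omega g}$. Row $\omega$ is
\[
\frac d2\Big(x'_\omega-\sum_g\sqrt{\pi_g}\,x_{\omega g}\Big)\le0 .
\]
For the empty word, $x'_\emptyset$ stands for the constant $\gamma$, which is moved into $b$.

The coefficient of $x_{\omega g}$ is divided among the agents of $U_g$ in proportion to $a_v$. The coefficient of $x'_{\omega g}$ is divided among all agents of $V_{i_g}$, again in proportion to $a_v$. Since $d\sqrt{\pi_g}\le a(U_g)$ and $d\le P_{i_g}$, every entry of $A_v$ has absolute value at most $a_v/2$. Agent $v$ belongs to at most one $U_g$. Hence $A_v$ is a sum of two matrices, each with at most one nonzero entry per row and column, and $\|A_v\|\le a_v$.

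Take
\[
x_\omega^*=x_\omega'^*=\gamma\sqrt{\pi_\omega},\qquad\phi^*_\omega=\frac{4\gamma}d\,(k-|\omega|)\sqrt{\pi_\omega}\ \ge0 .
\]
All rows are tight because $\sum_g\pi_g=1$. Stationarity on the subspaces of the heads is the identity
\[
2\gamma\sqrt{\pi_{\omega g}}-\frac d2\sqrt{\pi_g}\,\phi^*_\omega+\frac d2\phi^*_{\omega g}=0,
\]
where the last term is zero for words of length $k$. So these are a solution and a multiplier. The numbers $\pi_\omega$ of each length sum to $1$. Thus $\|x^*\|^2=2k\gamma^2$, and $\|\phi^*\|^2\le\theta$ by \eqref{size}.

The coordinates form a tree with root $\phi_\emptyset$ and edges
\[
\phi_\omega\;-\;x_{\omega g}\;-\;x'_{\omega g}\;-\;\phi_{\omega g}.
\]
Initially only the root is nonzero, and a local step extends a support only along edges of this tree. Hence each coordinate appears after its parent.

Until $x'_{\omega g}$ appears, the coordinate $x_{\omega g}$ can be created only from $\phi_\omega$, by agents of $U_g\subseteq S_g$. The coordinate $x'_{\omega g}$ first arises at $h_{i_g}\notin S_g$, from a vector that is nonzero in $x_{\omega g}$. So a message of type $i_g$ crosses $\partial S_g$ between the appearances of $x_{\omega g}$ and $x'_{\omega g}$.

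Let $\mathcal T_g$ be the set of times at which a message of type $i_g$ crosses $\partial S_g$. We have shown that $x'_\omega$ can appear only if $\omega$ is served. Lemma \ref{words} gives
\[
\|\hat x-x^*\|^2\ge\gamma^2\sum_{\substack{1\le|\omega|\le k\\ \omega\text{ not served}}}\pi_\omega\ge\gamma^2\big(k-1-2L(\tau)\big).
\]

\emph{2) Inequality (B).} Work in $\R^k$ with unit vectors $e_j$, and put $q_j=e_{j+1}-e_j$ for $j<k$. The head $h_i$ imposes $\langle e_1,x_i\rangle=\gamma$ and $\langle q_j,x_i\rangle=0$ for even $j<k$. Each agent of $S\cap V_i$ imposes $\langle q_j,x_i\rangle=0$ for odd $j<k$. The solution is
\[
x_i^*=\gamma\mathbf 1=k\gamma e_1+\gamma\sum_{j<k}(k-j)q_j .
\]
Let $s=-\gamma\sum_{j<k,\ j\text{ odd}}(k-j)q_j$ and $s_v=\alpha_v^2s/d^2$ for $v\in S\cap V_i$. The vector $-x_i^*-s$ is normal to the head's set, so stationarity holds. Moreover,
\[
\sum_v\|s_v\|^2/\alpha_v^2=\|s\|^2/d^2\le2\gamma^2k^3/d^2\le\theta .
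\]

Coordinate $j+1$ first arises from coordinate $j$, on the side of the cut that owns $q_j$. Until then, that side cannot create coordinate $j$ itself and must receive it. Hence at most $1+\tau^i(\partial S)$ coordinates appear, and \eqref{goal} follows.

\emph{3) Inequality (A).} Let $M=B=k$ and add $q_k=-e_k$. Choose $0\le\beta_i\le P_i$ such that $\sum\beta_i^2=d^2$ over the heads on each side of the cut. Put $A_v=(a_v\beta_i/P_i)I$ for $v\in V_i$, and $b=-d\gamma e_1$. The heads in $S$ own the $q_j$ with odd $j$, and the other heads own those with even $j$. Each head restricts $x_i$ to the span of the vectors that it owns, which are mutually orthogonal. Take
\[
x_i^*=\frac{\gamma\beta_i}d\sum_{j\text{ owned by }h_i}q_j,\qquad\phi_j^*=\frac\gamma d\big(2(k-j)+1\big).
\]
Then $\sum_i\beta_ix_i^*=d\gamma\sum_jq_j=b$, and $x_i^*+\beta_i\phi^*$ is orthogonal to every $q_j$ owned by $h_i$. So these are a solution and a multiplier. We have $\|\phi^*\|^2\le4\gamma^2k^3/d^2\le\theta$ and $\|x^*\|^2=(2k-1)\gamma^2$. Each index $j$ contributes at least $\gamma^2$ to $\|x^*\|^2$.

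Identify coordinate $j$ across all types of vectors. Multiplication by $A_v$ or $A_v^\top$ does not extend supports. As in case 2, each coordinate after the second needs a new message across the cut. At most $2+\tau^0(\partial S)$ coordinates appear, and \eqref{goal} follows. \qed

\subsection{Proof of Theorem \ref{lower}}\label{plower}

By Assumption \ref{a3}, the right sides of (A) and (B) are zero or at least $32$. An inequality (C) with right side below $32$ follows from (B), since each $U_g$ contains a follower. It is therefore enough to consider the inequalities $L_\iota(c)\ge d_\iota$ with $d_\iota\ge32$. There are finitely many of them.

Apply Lemma \ref{hard} with $\theta=1$. The instance is admissible because $D^2\ge8$. Taking expectations gives $1\ge2-80L_\iota(\E\tau)/d_\iota$. As $L_\iota$ has nonnegative coefficients, $L_\iota(80c)\ge d_\iota$.

The upper bound on $\mathrm{OPT}(p)$ follows from Theorem \ref{upper}. For the lower bound, assume that $\mathrm{LP}(p)>0$. Linear programming duality gives numbers $y_\iota\ge0$ with $\sum_\iota y_\iota d_\iota=\mathrm{LP}(p)$ and $\langle p,c^0\rangle\ge\sum_\iota y_\iota L_\iota(c)$ for every budget $c$.

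For each $\iota$ with $y_\iota>0$, take the instance of Lemma \ref{hard} with $\theta_\iota=y_\iota d_\iota/\mathrm{LP}(p)$, and place these instances on disjoint coordinates. The matrices $A_v$ are block diagonal and $\sum_\iota\theta_\iota=1$, so the combined instance is admissible. A run on it restricts to a run on each part, with the same traffic. Summing the errors gives
\[
1\ge2-80\sum_\iota y_\iota L_\iota(\E\tau)/\mathrm{LP}(p).
\]
Every traffic is itself a budget, so $\E\langle p,\tau^0\rangle\ge\mathrm{LP}(p)/80$. \qed

\subsection{Proofs of Corollaries \ref{shared} and \ref{private}}\label{pcor}

\emph{Corollary \ref{shared}.} The head can multiply by the whole matrix $|V_i|A_{h_i}$ of its cluster. We may therefore apply Theorem \ref{upper} with $a_{h_i}=P_i$ and $a_v=0$ for followers, and then no packing exists. Conversely, the instances for (A) and (B), and their combinations, have equal blocks within each cluster. \qed

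\emph{Corollary \ref{private}.} Put $\lambda=a\sqrt{m\min\{m,N\}}=\min\{am,a\sqrt{Nm}\}$.

1) On the link of the chosen follower $v$, set $c^0=c^{i(v)}=\alpha+a$ and give the other types zero. Make all budgets on the other links large. The only inequalities with a positive right side that involve no other link are (B) for $S=\{v\}$ and (C) for the single pair $(i(v),\{v\})$. Their right sides are $\alpha$ and $a$, so Theorem \ref{upper} applies.

2) Apply (B) to each single follower, and (C) to the packing of all $Nm$ single followers. The sum of $c^{i(v)}(\partial\{v\})$ over the followers is then at least $Nm\max\{\alpha,\lambda\}\ge Q/2$. This sum is at most $2\sum_ec_e^0$. So $\mathrm{LP}(\mathbf 1)\ge Q/4$, and the instance of Appendix \ref{plower} gives the claim.

3) Give each follower's link to its head the budget $c^0=c^{i(v)}=\alpha+\lambda$. Give each link from $h_1$ to another head the budget $c^0=am$. Inequalities (A) and (B) hold because $j\ge\sqrt j$ for integers $j\ge0$.

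For a packing with $|U_g|=m_g$, the left side of (C) is at least $\lambda\sum_gm_g^3/\sum_gm_g^2$. The right side is $\min\{a(\sum_gm_g^2)^{1/2},am\}$. If $\lambda=am$, then (C) is immediate. If $\lambda=a\sqrt{Nm}$, it follows from H\"older's inequality $(\sum_gm_g^2)^{3/2}\le\sqrt{Nm}\sum_gm_g^3$, since a packing has at most $Nm$ pairs. The total budget is at most $Q+Nam\le2Q$, and Theorem \ref{upper} applies. \qed

\end{document}
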